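\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Conservative credibility regions after kernel smoothing:\\ an Anderson inequality without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotically exact data augmentation (AXDA) replaces a target distribution by its convolution with a kernel. The available lower bounds on the true probability of the resulting credibility regions deteriorate with the dimension and the tolerance. This paper asks when there is no loss at all. For any log-concave target and any Gaussian scale mixture kernel, we prove that a convex region which cannot be improved by translation has at least its nominal probability. This holds for every dimension, tolerance and level, and it covers highest density regions under Gaussian smoothing. Conversely, among smooth even kernels defined consistently in all dimensions, only Gaussian scale mixtures have this property. For the Gaussian kernel, the guarantee extends to Cauchy tails, and we find the sharp convexity exponent on the line. When only some factors of a posterior are smoothed, a guarantee survives on average over the data, but it can fail for given data. All proofs are in the supplementary material.
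\end{abstract}

\section{Introduction}

Auxiliary variables have long been used to simplify Bayesian computation (Tanner and Wong, 1987). More recent schemes accept a small bias in exchange for a systematic construction (Rendell et al., 2021). Vono, Dobigeon and Chainais (2019), hereafter VDC, unified them under the name of asymptotically exact data augmentation (AXDA) and bounded the bias in terms of a tolerance $\rho$. For uncertainty quantification, the sign of the error matters as well as its size, since an overconfident region does more harm than a cautious one (Hermans et al., 2021).

In a univariate lasso example, VDC noticed that every approximate credibility interval they computed had at least its nominal probability under the exact posterior. They also noted that their Wasserstein bound hardly depends on the kernel. These two remarks suggest a question. \emph{For which targets and kernels are the credibility regions of AXDA conservative, whatever the tolerance?} For symmetric unimodal targets and symmetric regions, the inequality of Anderson (1955) applies. Posterior distributions, however, are rarely symmetric.

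This paper removes the symmetry assumption for log-concave targets. Section 2 states the problem and Section 3 reviews what earlier results give. Section 4 contains the coverage inequality, its converse and its extension to heavy tails. Section 5 works out three examples, including the one of VDC. The proofs follow in the supplementary material.

\section{Conservative credibility regions}

This section fixes the model and the regions under study. A distribution and its density are denoted by the same symbol.

\subsection{Model}

Let $\pi$ and $K$ be probability densities on $\R^d$, called the target and the kernel. The basic AXDA model is
\begin{equation}\label{model}
\theta=z+\rho U,\qquad z\sim\pi,\quad U\sim K,
\end{equation}
with $z$ and $U$ independent and $\rho>0$. Inference is based on the density $\pi_\rho$ of $\theta$. This is the setting of Proposition 5 of VDC. It also describes approximate Bayesian computation for an observation from a location model with a flat prior. Models in which only some factors of $\pi$ are smoothed are treated in Section 5.

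Throughout, $N$ is a standard Gaussian vector and $\gamma_s$ is the density of $\sqrt{s}N$. We call $K$ a \emph{Gaussian scale mixture} if
\begin{equation}\label{gsm}
U=\sqrt{S}\,\Sigma^{1/2}N
\end{equation}
in law, for a covariance matrix $\Sigma$ and a scalar random variable $S>0$ independent of $N$. No moment of $S$ is required. Examples include the multivariate Gaussian, Student and Cauchy kernels, and the kernels proportional to $\exp(-\|u\|^q)$, $0<q\le2$, or to $\exp(-\sqrt{1+\|u\|^2})$.

\subsection{Regions}

If $\pi_\rho\ne\pi$, some sets have less mass under $\pi$ than under $\pi_\rho$, so the regions must be restricted. The following condition involves $\pi_\rho$ only.

\begin{definition}
A convex set $C$ is \emph{well placed} for $\pi_\rho$ if $\pi_\rho(C+a)\le\pi_\rho(C)$ for all $a\in\R^d$. The kernel $K$ is \emph{conservative} for $\pi$ if $\pi(C)\ge\pi_\rho(C)$ for every $\rho>0$ and every convex set $C$ that is well placed for $\pi_\rho$.
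\end{definition}

\begin{example}\label{regions}\normalfont
The following regions are well placed.
\begin{enumerate}
\item[i)] A highest posterior density (HPD) region $\{\pi_\rho\ge\lambda\}$, $\lambda>0$, when it is convex. Indeed, no set of the same volume has more mass.
\item[ii)] A smallest ball with credibility $1-\alpha$, and likewise a smallest homothetic copy of a given box or ellipsoid. Indeed, a translate with more mass could be shrunk.
\item[iii)] The slab $\{\theta: b^T\theta\in I\}$, where $I$ is a shortest credibility interval for $b^T\theta$.
\end{enumerate}
\end{example}

\section{Coverage guarantees from existing results}

Before stating the new results, we recall what is known about $\pi(C)$ when $\pi_\rho(C)=1-\alpha$.

\subsection{Bounds with a loss}

For the standard Gaussian kernel and an $L$-Lipschitz potential $-\log\pi$, the lower bound in Proposition 5 of VDC can be written as
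\begin{equation}\label{old}
\pi(C)\ge\frac{1-\alpha}{\E\exp(L\rho\|N\|)}.
\end{equation}
It holds for every set $C$, but it is informative only when $L\rho\sqrt d$ is small. For $d=L\rho=1$ and $\alpha=0.05$, it gives $0.34$. For smooth convex potentials, the total variation bounds of VDC and of Vono, Paulin and Doucet (2022) give a loss of order $d\rho^2$.

If $K$ is even and $C$ is convex, a point outside $C$ stays outside with probability at least $1/2$. Hence $\pi(C)\ge1-2\alpha$. Guille-Escuret and Ndiaye (2024) use this type of argument for noisy prediction intervals.

\subsection{Bounds without loss}

Anderson's inequality gives $\pi(C)\ge1-\alpha$ when $\pi$ has convex superlevel sets, $C$ is convex, and both are symmetric about the same point. The two works closest to ours drop the symmetry of $C$ when the \emph{target is Gaussian}. Fogarty (2026) proves the inequality for symmetric noise and every closed convex set with $\pi_\rho(C)\ge1/2$. Milman, Nakamura and Tsuji (2026, Lemma 1.13) prove it for Gaussian noise when $C$ has its barycenter at the common mean, under either of the two Gaussian laws. Under the wider law, their condition says that $C$ is well placed. That half of their lemma is the case of Theorem \ref{main} below in which both target and kernel are Gaussian. Fogarty's condition does not suffice for log-concave targets, see Section 5.1.

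\section{Theoretical guarantees}

We first give a class of conservative kernels, then a converse, and finally a sharper analysis of the Gaussian kernel.

\subsection{Results for Gaussian scale mixtures}

\begin{theorem}\label{main}
Let $\pi$ be log-concave and let $U$ have the form \eqref{gsm}, with $\Sigma$ possibly singular. For every $\rho>0$ and every convex set $C$ that is well placed for $\pi_\rho$,
\[
\pi(C)\ge\pi_\rho(C).
\]
\end{theorem}

For the regions of Example \ref{regions}, the right-hand side of \eqref{old} can thus be replaced by $1-\alpha$. Letting $\rho\to0$ shows that no larger constant is possible. The potential may be non-smooth and may encode convex constraints.

\begin{corollary}\label{hpd}
Let $\pi$ be log-concave and $K$ a Gaussian scale mixture. If $K$ is log-concave, or if $d=1$, then every HPD region of $\pi_\rho$ with credibility $1-\alpha$ has probability at least $1-\alpha$ under $\pi$.
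\end{corollary}

The proof of Theorem \ref{main} considers the mass of $C$ as a function of its position. For a Gaussian kernel, being well placed is a barycenter condition on this function. Jensen's inequality then concludes, as in arguments of Spingarn (1993) and of Milman and Pajor (2000). For a mixture, the barycenter condition holds only after averaging over the scales, and some scales may increase the mass of $C$. We handle this with an inequality between any two scales, applied at auxiliary scales that interlace those of the mixture.

\subsection{A converse for general kernels}

The next result shows that the geometry of \eqref{gsm} is needed.

\begin{theorem}\label{converse}
Let $d\ge3$ and let $K$ be an even Lipschitz kernel on $\R^d$ that is conservative for every log-concave target.
\begin{enumerate}
\item[i)] If $K$ is continuously differentiable, then $K(u)$ is a function of $u^TAu$ for some symmetric positive definite matrix $A$.
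\item[ii)] If $K(u)=\prod_{i=1}^dk(u_i)$, then $\log k$ is a polynomial of degree at most two near $0$.
\end{enumerate}
\end{theorem}

For kernels that are defined in all dimensions and compatible with marginalization, this gives a characterization.

\begin{corollary}\label{iff}
Let $U_1,U_2,\dots$ be random variables such that, for every $d$, the vector $(U_1,\dots,U_d)$ has an even, Lipschitz and continuously differentiable density $K_d$. Then every $K_d$ is conservative for all log-concave targets if and only if every $K_d$ is a Gaussian scale mixture.
\end{corollary}

Table 1 of VDC lists the Gaussian, Cauchy, Laplace, Dirichlet ($k(u)\propto\sin^2u/u^2$), uniform, triangular and Epanechnikov kernels. When these are extended to $\R^d$, $d\ge3$, as products, \emph{only the Gaussian one is conservative for all log-concave targets}. The uniform kernel is excluded in Section 5.1 and the other five by Theorem \ref{converse} ii). For instance, $\exp(-\|u\|_2)$ is conservative and $\exp(-\|u\|_1)$ is not. These failures are exhibited on small regions, and we do not claim that they occur at usual levels such as $95\%$.

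\subsection{Heavy tails under Gaussian smoothing}

Log-concavity can be relaxed by considering densities $V^{-\beta}$, where $V:\R^d\to(0,\infty]$ is convex and $\beta>0$. These classes contain all log-concave densities and grow as $\beta$ decreases.

\begin{theorem}\label{tails}
Let $K=\gamma_1$.
\begin{enumerate}
\item[i)] In every dimension, $K$ is conservative for all densities $V^{-(d+1)}$ with $V$ convex.
\item[ii)] For $d=1$, $K$ is conservative for all densities $V^{-\beta}$ with $V$ convex if and only if $\beta\ge1$.
\end{enumerate}
\end{theorem}

Part i) covers multivariate Student laws with at least one degree of freedom, truncated to arbitrary convex sets. Part ii) shows in particular that unimodality alone is not enough.

\section{Illustrations}

This section treats three examples analytically. The first shows the role of the assumptions, and the other two concern posteriors whose factors are smoothed separately.

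\subsection{Exponential example}

Let $\pi(\theta)=e^{-\theta}$ on $(0,\infty)$. With the Gaussian kernel,
\[
\pi_\rho(\theta)=\pi(\theta)\,e^{\rho^2/2}\,\Phi(\theta/\rho-\rho),\qquad\theta>0,
\]
where $\Phi$ is the normal distribution function. For any $\delta>0$ and all small $\rho$, we have $\pi_\rho>\pi$ on $[\delta,\infty)$. The left endpoint of the equal-tailed interval of $\pi_\rho$ converges to $-\log(1-\alpha/2)>0$. Hence, at every level, the equal-tailed interval undercovers for small $\rho$, whereas the shortest interval never does.

With the uniform kernel on $[-1,1]$, the unique mode of $\pi_\rho$ is $\rho$, and $\pi_\rho(\rho)=\pi(\rho)\sinh(\rho)/\rho>\pi(\rho)$. By continuity, short HPD intervals undercover. Product targets and slabs give the same conclusion in every dimension.

\subsection{Linear regression with split factors}

Let $y=X\theta+\varepsilon$, where $\theta\sim\nu$ and $\varepsilon\sim g$ are independent and log-concave. This includes Huber and quantile regression with a Laplace prior. Splitting the prior and the observations with Gaussian kernels replaces $\nu$ and $g$ by
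\[
\nu_\rho=\nu*\mathcal N(0,\rho_0^2I_d),\qquad g_\rho=g*\mathcal N\big(0,\mathrm{diag}(\rho_1^2,\dots,\rho_n^2)\big).
\]
A zero tolerance corresponds to a factor that is not split. For $\lambda>0$, the set $C(y)=\{\theta:\nu_\rho(\theta)g_\rho(y-X\theta)\ge\lambda\}$ is an HPD region of the approximate posterior, possibly empty.

\begin{proposition}\label{average}
The probability of $\{\theta\in C(y)\}$ under the exact joint law of $(\theta,y)$ is at least its probability under the joint law built from $\nu_\rho$ and $g_\rho$.
\end{proposition}

A threshold calibrated on the approximate model therefore remains valid on average under the exact one. Here $\lambda$ is fixed, so the credibility of $C(y)$ varies with $y$.

\subsection{The lasso with fixed data}

We return to the example in Section 5.2 of VDC, where only the prior is smoothed. Let $d=1$, $\nu(\theta)=e^{-\tau|\theta|}$ and $\ell(\theta)=\exp(-(y-x\theta)^2/(2\sigma^2))$ with $x\ne0$. In this subsection, $\pi\propto\ell\nu$ and $\pi_\rho\propto\ell\,(\nu*\gamma_{\rho^2})$. Their HPD intervals with credibility $1-\alpha$ are denoted by $C_\alpha$ and $C_\alpha^\rho$.

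\begin{proposition}\label{lasso}
If $0$ is not an endpoint of $C_\alpha$, then, as $\rho\to0$,
\[
\pi(C_\alpha^\rho)-(1-\alpha)=
\begin{cases}
\alpha\,\tau\,\pi(0)\,\rho^2+o(\rho^2)&\text{if }0\in C_\alpha,\\
-(1-\alpha)\,\tau\,\pi(0)\,\rho^2+o(\rho^2)&\text{if }0\notin C_\alpha.
\end{cases}
\]
\end{proposition}

In Table 2 of VDC, $C_\alpha=[-0.47,1.24]$ contains zero, which explains the conservative behavior at small tolerances. Data for which the interval excludes zero give undercoverage. In particular, Theorem \ref{main} does not extend to partially smoothed posteriors for each fixed dataset.

\section{Conclusion}

Smoothing a log-concave target with a Gaussian scale mixture never makes a well-placed convex region overconfident. Among smooth even kernels defined consistently across dimensions, this property characterizes Gaussian scale mixtures. The results favor shortest intervals over equal-tailed ones, and a common random scale over independent coordinatewise scales. Two questions remain open: which elliptical kernels are conservative in a fixed dimension, and whether the exponent $d+1$ in Theorem \ref{tails} can be lowered to $1$ when $d\ge2$.

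\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proofs}

We use the following classical facts.
\begin{itemize}
\item Convolution preserves log-concavity, and $a\mapsto\pi(C+a)$ is log-concave when $\pi$ is log-concave and $C$ is convex (Pr\'ekopa, 1973).
\item If $\pi=V^{-(d+1)}$ with $V$ convex and $C$ is convex, then $a\mapsto1/\pi(C+a)$ is convex (Borell, 1975).
\item On $\R$, the convolution of a log-concave density and a unimodal density is unimodal (Ibragimov, 1956).
\end{itemize}

\subsection{Proof of Theorem \ref{main}}

Write $P_sh=h*\gamma_s$ and $P_0h=h$.

\begin{lemma}\label{key}
Let $h:\R^d\to[0,\infty)$ be bounded, Lipschitz and log-concave. Let $S>0$ be a random variable and $G=\E[P_Sh]$. If $\nabla G(0)=0$, then $G(0)\le h(0)$.
\end{lemma}

\begin{proof}
We may assume that $h\not\equiv0$.

\emph{Step 1: reduction to finitely many scales.} The gradients $\nabla P_sh$ are bounded by the Lipschitz constant of $h$. Hence $G$ is differentiable, and $(G(0),\nabla G(0))$ is the mean of the bounded random vector $(P_Sh(0),\nabla P_Sh(0))$. In finite dimension, the mean of a random vector lies in the convex hull of its values. So there are $0<s_1<\dots<s_n$ and weights $w_i>0$ summing to one such that
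\begin{equation}\label{finite}
G(0)=\sum_iw_iP_{s_i}h(0),\qquad\sum_iw_i\nabla P_{s_i}h(0)=0.
\end{equation}
If $h(0)=0$, the open convex set $\{h>0\}$ lies in a half-space $\{e^Tu>0\}$. Then $e^T\nabla P_sh(0)=s^{-1}\int e^Tu\,h(u)\gamma_s(u)\dd u>0$ for all $s>0$, contradicting \eqref{finite}. We can therefore normalize $h(0)=1$.

For $s\ge0$, put $A(s)=P_sh(0)>0$ and $L(s)=\log A(s)$, so that $L(0)=0$. Let $g_s=\nabla\log P_sh(0)$ for $s>0$, and let $g_0$ be a supergradient of $\log h$ at $0$. With $m_i=w_iA(s_i)>0$, we have
\begin{equation}\label{balance}
\sum_im_ig_{s_i}=0.
\end{equation}

\emph{Step 2: an inequality between two scales.} We claim that
\begin{equation}\label{two}
\frac{L(s)-L(r)}{s-r}\le g_r^Tg_s\qquad\text{for all distinct }r,s\ge0.
\end{equation}
Both sides are symmetric in $(r,s)$, so let $t=s-r>0$. The function $H=P_rh$ is log-concave, hence $\log H(u)\le L(r)+g_r^Tu$. Since $P_sh=P_tH$,
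\[
\int H\gamma_t=A(s),\qquad\int uH(u)\gamma_t(u)\dd u=tA(s)g_s.
\]
Jensen's inequality for $x\log x$ gives
\[
A(s)L(s)\le\int(H\log H)\gamma_t\le A(s)\big(L(r)+t\,g_r^Tg_s\big),
\]
which is \eqref{two}. Together with \eqref{balance}, this yields
\begin{equation}\label{family}
\sum_im_i\frac{L(s_i)-L(r)}{s_i-r}\le0\qquad\text{for all }r\in[0,\infty)\setminus\{s_1,\dots,s_n\}.
\end{equation}

\emph{Step 3: interlacing.} On each interval $(s_j,s_{j+1})$, the function $r\mapsto\sum_im_i/(s_i-r)$ goes from $-\infty$ to $+\infty$, so it has a zero $r_j$. Set also $r_0=0$. At each of these $n$ points, the terms containing $L(r)$ in \eqref{family} sum to zero. Thus
\begin{equation}\label{nodes}
\sum_i\frac{m_iL(s_i)}{s_i-r_j}\le0,\qquad j=0,\dots,n-1.
\end{equation}
We now use the classical partial fraction expansion for interlacing points,
\[
\frac{\prod_{i=1}^n(x-s_i)}{\prod_{j=0}^{n-1}(x-r_j)}=1-\sum_{j=0}^{n-1}\frac{c_j}{x-r_j},
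\qquad c_j=-\frac{\prod_i(r_j-s_i)}{\prod_{l\ne j}(r_j-r_l)}.
\]
Since $r_0<s_1<r_1<\dots<r_{n-1}<s_n$, the numerator in $c_j$ has $n-j$ negative factors and the denominator has $n-j-1$. Hence $c_j>0$. Taking $x=s_i$ gives $\sum_jc_j/(s_i-r_j)=1$ for every $i$. Multiplying \eqref{nodes} by $c_j$ and summing, we obtain $\sum_im_iL(s_i)\le0$. Finally, since $x-1\le x\log x$,
\[
G(0)-1=\sum_iw_i\big(A(s_i)-1\big)\le\sum_im_iL(s_i)\le0.\qedhere
\]
\end{proof}

To prove the theorem, set $h(u)=\pi(C-\rho\Sigma^{1/2}u)$. This function is bounded and log-concave. To see that it is Lipschitz, recall that $\pi(x)\le ae^{-b\|x\|}$ for some $a,b>0$. Since $\pi$ is unimodal on every line,
\[
\|\pi(\cdot+v)-\pi\|_{L^1}\le2\|v\|\int_{v^\perp}\sup_{t}\pi(y+tv)\,\dd y\le c\|v\|,
\]
with $c$ independent of $v$. The function $G$ of Lemma \ref{key} is $G(u)=\pi_\rho(C-\rho\Sigma^{1/2}u)$. It is maximal at $0$ because $C$ is well placed. Hence $\pi_\rho(C)=G(0)\le h(0)=\pi(C)$. \qed

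\subsection{Proof of Corollary \ref{hpd}}

If $K$ is log-concave, so is $\pi_\rho$. If $d=1$, then $K$ is unimodal, and so is $\pi_\rho$. In both cases the HPD regions are convex, and Theorem \ref{main} applies by Example \ref{regions}. \qed

\subsection{Proof of Theorem \ref{converse}}

Take $\rho=1$. Being Lipschitz and integrable, $K$ is bounded and vanishes at infinity. We test conservativeness on targets concentrated near a subspace.

\begin{lemma}\label{rank}
Under the assumptions of Theorem \ref{converse}, $K(0)>0$. Moreover, for $1\le m<d$ and almost every $m$-dimensional linear subspace $F$, there is a subspace of dimension at most $m$ that contains $\nabla K(x)$ for almost every $x\in F$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\mu$ be a log-concave probability measure carried by a subspace $F$. We show that $p=\mu*K$ attains its maximum on $F$.

Suppose not. Since $p$ is Lipschitz and vanishes at infinity, $\max_Fp<\max p$. Let $B_n$ be the centered ball of radius $1/n$, and let $\pi_n$ be the convolution of $\mu$ with the uniform law on $B_n$. This is a log-concave density. Choose $a_n$ maximizing $a\mapsto(\pi_n*K)(a+B_n)$, so that $a_n+B_n$ is well placed. After division by the volume of $B_n$, this function converges uniformly to $p$. Thus $p(a_n)\to\max p$, and $a_n$ stays away from $F$. For large $n$, the ball $a_n+B_n$ has mass zero under $\pi_n$ and positive mass under $\pi_n*K$, a contradiction.

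Taking $F=\{0\}$ gives $K(0)=\max K>0$.

\emph{Step 2.} The average over $F$ of Lebesgue measure on $F$ is proportional to $\|u\|^{m-d}\dd u$. So, for almost every $F$, the kernel is integrable on $F$ and, by Rademacher's theorem, differentiable in $\R^d$ at almost every point of $F$. Fix such an $F$, let $c=\int_FK>0$, and let $\gamma_s$ now denote the Gaussian density on $F$.

For uniform convergence of functions and their first two derivatives, $c\gamma_1$ has an open neighborhood $\mathcal O$ in which every function with a critical point at $0$ is maximal at $0$. Indeed, functions close to $c\gamma_1$ are concave on a fixed ball about $0$, and outside this ball they are smaller than their value at $0$. As $s\to\infty$, the function
\[
y\mapsto s^{m/2}(\gamma_s*K|_F)(\sqrt s\,y)=\int_FK(x)\gamma_1(y-x/\sqrt s)\,\dd x
\]
converges to $c\gamma_1$ in this topology. Fix $s$ for which it belongs to $\mathcal O$.

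For $\phi\in C_c^\infty(F)$, let $\Lambda(\phi)=\int_F\phi\nabla K\in\R^d$. For small $\epsilon>0$, the function $\mu=\gamma_s+\epsilon\phi$ is positive and log-concave on $F$. Put $p(y)=\int_FK(x-y)\mu(x)\dd x$ for $y\in\R^d$. By dominated convergence and the oddness of $\nabla K$, the function $p$ is differentiable at $0$, with $\nabla p(0)=-\epsilon\Lambda(\phi)$.

Suppose that $\Lambda(\phi)\in F^\perp$. Then $0$ is a critical point of $p|_F$. For small $\epsilon$, the rescaled $p|_F$ lies in $\mathcal O$, so $0$ maximizes $p|_F$. By Step 1 it maximizes $p$, and so $\Lambda(\phi)=0$. The range of the linear map $\Lambda$ therefore meets $F^\perp$ only at $0$, and has dimension at most $m$. It contains $\nabla K(x)$ for almost every $x\in F$.
\end{proof}

\emph{Proof of i).} The argument is in the spirit of the characterization of ellipsoids by Kakutani (1939), but it does not assume convex level sets. For any subspace $F$, let $W_F$ be the span of $\{\nabla K(x):x\in F\}$. Linear dependence is a closed condition and $\nabla K$ is continuous, so Lemma \ref{rank} gives $\dim W_F\le\dim F$ for every $F$. The orthogonal projection of $W_F$ to $F$ is onto. Otherwise $K$ would be constant on a line through $0$, which is impossible since $K(0)>0$. Hence
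\begin{equation}\label{dims}
\dim W_F=\dim F,\qquad W_F\cap F^\perp=\{0\}.
\end{equation}
Define $T(x)=W_x$ for points $x$ of the projective space of $\R^d$, that is, for lines through $0$. The map $T$ is continuous, since every such line contains a point where $\nabla K\ne0$. By \eqref{dims}, it sends collinear points to collinear points.

We show that $T$ is injective. Write $xy$ for the projective line through distinct points $x$ and $y$, and suppose that $T(x)=T(y)$. Since $d\ge3$, there is a point $z$ with $T(z)\not\subset W_{xy}$. The lines $xz$ and $yz$ are distinct, and $W_{xz}=W_{yz}=T(x)+T(z)=:W$. By \eqref{dims}, the projective plane through $x,y,z$ contains a point $u$ with $T(u)\not\subset W$. This point lies on neither line.

Let $a\in xz\setminus\{z\}$, and let $a'$ be the intersection of $au$ with $yz$. For $b\in xz$ close to $a$, the line $ba'$ passes close to $u$, so $W_{ba'}\ne W$. Both $T(b)$ and $T(a')$ lie in $W_{ba'}\cap W$, which has dimension at most one. Thus $T(b)=T(a')$. So $T$ is locally constant on the connected set $xz\setminus\{z\}$, hence constant on $xz$. This contradicts $\dim W_{xz}=2$.

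By invariance of domain, $T$ is a bijection. The fundamental theorem of projective geometry states that a collinearity-preserving bijection of a real projective space of dimension at least two is induced by an invertible matrix (Artin, 1957, Chapter II). Calling this matrix $A$, we have $\nabla K(u)\in\R Au$ for all $u\neq0$. By \eqref{dims}, $u^TAu\ne0$ for $u\ne0$, and we may take it to be positive.

For any skew-symmetric $J$, the vector $JAu$ is orthogonal to $Au$. Hence $K$ is invariant under $e^{tJA}$. The invariant set $\{K>K(0)/2\}$ has finite positive volume, so $\mathrm{tr}(JA)=0$. As $J$ is arbitrary, $A$ is symmetric. The matrices $e^{JA}$ then form the rotation group of the quadratic form $u^TAu$, which acts transitively on each of its level sets. This proves i).

\emph{Proof of ii).} Since $k(0)>0$, the function $\log k$ is Lipschitz near $0$. Let $\psi$ be its derivative. Choose a plane $F$ as in Lemma \ref{rank} on which the coordinates $u_1,u_2,u_3$ are pairwise independent linear forms. Since $\nabla K/K=(\psi(u_i))_i$, there is a nonzero $(c_1,c_2,c_3)$ such that
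\[
c_1\psi(u_1)+c_2\psi(u_2)+c_3\psi(u_3)=0
\]
almost everywhere near $0$ in $F$. Say $c_3\ne0$. Differentiate in the sense of distributions, once along $\{u_1=0\}$ and once along $\{u_2=0\}$. The first two terms vanish, leaving $\psi''=0$ near $0$. \qed

\subsection{Proof of Corollary \ref{iff}}

Sufficiency is Theorem \ref{main}. Conversely, by Theorem \ref{converse} i), the characteristic function of $K_d$, $d\ge3$, has the form $\varphi_d(\xi^T\Sigma_d\xi)$ with $\Sigma_d$ positive definite. Normalize $(\Sigma_d)_{11}=1$. Then $\varphi_d(t^2)=\E e^{itU_1}$, so $\varphi_d=\varphi$ does not depend on $d$. Thus $\varphi(\|\xi\|^2)$ is a characteristic function in every dimension. By the theorem of Schoenberg (1938), any such function has the form $\varphi(t)=\E e^{-St/2}$ with $S\ge0$. Since $U_1$ has a density, $S>0$ almost surely. The cases $d=1,2$ follow by marginalization. \qed

\subsection{Proof of Theorem \ref{tails}}

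By scaling, take $\rho=1$, and write $\gamma=\gamma_1$.

\emph{Proof of i).} Let $C$ be well placed with $m=\pi_\rho(C)>0$, and let $h(u)=\pi(C-u)$. Since $P_1h$ is maximal at $0$, the probability density $h\gamma/m$ has mean zero. The function $1/h$ is convex on the open convex set $\{h>0\}$, which contains this mean. Jensen's inequality gives
\[
\frac1{\pi(C)}=\frac1{h(0)}\le\int_{\{h>0\}}\frac1h\,\frac{h\gamma}m\le\frac1m.
\]

\emph{Proof of ii), sufficiency.} Since $V^\beta$ is convex for $\beta\ge1$, it suffices to consider an integrable function $f=1/V$. Normalization plays no role. The function $p=f*\gamma$ is positive, analytic and unimodal, so it increases strictly and then decreases strictly. Up to null sets, the nontrivial well-placed sets are therefore the intervals $[a,b]=\{p\ge\lambda\}$. We must show that $\int_a^bp\le\int_a^bf$.

\emph{Step 1: regularization.} Integrability of $1/V$ and convexity imply that $\inf V>0$ and that $V\to\infty$ at infinity. The Moreau envelopes $V_n(x)=\inf_y\{V(y)+n(x-y)^2\}$ are finite and convex, with Lipschitz derivative. They satisfy $V_n\ge\inf V$ and increase to $V$ almost everywhere. Also, $1/V_1(x)\le1/V(x/2)+4/x^2$ for large $|x|$. Hence $f_n=1/V_n\to f$ in $L^1$, and $p_n=f_n*\gamma\to p$ pointwise and in $L^1$. As $\{p=\lambda\}$ is a null set, $\int_{\{p_n\ge\lambda\}}(f_n-p_n)\to\int_a^b(f-p)$. We may thus assume that $V$ is finite, with Lipschitz derivative.

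\emph{Step 2: a multiplier.} It is enough to find a bounded nonincreasing function $v$ on $[a,b]$ such that
\begin{equation}\label{mult}
\int_a^b\big(1+v(y)z\big)f(y+z)\,\dd y\le\int_a^bf\qquad\text{for all }z\in\R.
\end{equation}
Indeed, integrating against $\gamma(z)$ gives $\int_a^b(p+vp')\le\int_a^bf$, and $\int_a^bvp'=-\int_a^b(p-\lambda)\dd v\ge0$.

Let $F$ be a primitive of $f$, and let $I=f\circ F^{-1}$ on $[F(a),F(b)]$. Let $J$ be the greatest convex minorant of $I$. It is Lipschitz and agrees with $I$ at both endpoints. Put $v=-J'\circ F$, which is bounded and nonincreasing.

At almost every $y$ with $I(F(y))=J(F(y))$, we have $v(y)=V'(y)/V(y)$. Convexity of $V$ then gives $(1+v(y)z)f(y+z)\le f(y)$. The rest of $[a,b]$ is a countable union of open intervals $(a',b')$. On each of them $v$ is a constant, and there is a constant $c$ such that $D=f+vF-c$ is nonnegative on $[a',b']$ and vanishes at both ends. It remains to prove \eqref{mult} on such an interval.

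\emph{Step 3: one interval.} Extend $D$ to $\R$ by the same formula, and put $H(z)=\int_{a'+z}^{b'+z}f$. We must show that $(1+vz)H(z)\le H(0)$. By reflection we may assume that $z>0$, and the case $1+vz\le0$ is trivial.

The function $s\mapsto(1+vs)V'(b'+s)-vV(b'+s)$ is nonnegative at $0$, because $D'(b')\le0$. Its derivative is $(1+vs)V''(b'+s)\ge0$ almost everywhere on $[0,z]$. Hence $(V'/V)(b'+s)\ge v/(1+vs)$ there. Since $D'=f\,(v-V'/V)$,
\[
D'(b'+s)\le\frac{v^2s}{1+vs}f(b'+s)\le\frac{v^2z}{1+vz}f(b'+s),\qquad0\le s\le z.
\]
Let $e=\max(b',a'+z)$, so that $D(a'+z)\ge D(e)$. Then
\[
H'(z)+vH(z)=D(b'+z)-D(a'+z)\le\int_e^{b'+z}D'\le\frac{v^2z}{1+vz}H(z).
\]
This says that $(1+vz)H'(z)+vH(z)\le0$. So $(1+vz)H(z)$ is nonincreasing as long as $z>0$ and $1+vz>0$, which proves \eqref{mult}.

\emph{Proof of ii), necessity.} Let $0<\beta<1$. For large $M$, set $\delta=M^{-3}$, $\epsilon=M^{-4/\beta}$ and
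\[
f(x)=\max(x,\epsilon)^{-\beta}\,\mathbf 1_{[-\delta,1]}(x).
\]
This has the form $V^{-\beta}$ with $V$ convex, and its mass on $[-\delta,0]$ is $M$. Let $q=\gamma*(x^{-\beta}\mathbf 1_{(0,1]})$, so that $q'(0)=\int_0^1x^{1-\beta}\gamma(x)\dd x>0$. The function $p=f*\gamma$ equals $M\gamma+q$ up to an error that is $O(M\delta+\epsilon^{1-\beta})=o(1)$ uniformly, together with its derivative.

The unique mode $m$ of $p$ lies in $[-\delta,1]$ and satisfies $Mm\gamma(m)=q'(m)+o(1)$. Hence $Mm\to q'(0)/\gamma(0)>0$. For large $M$, the function $f$ is therefore continuous at $m$, with $f(m)=O(M^\beta)$. On the other hand, $p(m)\ge p(0)\sim M\gamma(0)$. So $f<p$ near $m$, and short HPD intervals undercover. \qed

\subsection{Proof of Proposition \ref{average}}

The event $\{\theta\in C(y)\}$ is $\{(\theta,\varepsilon)\in D\}$, where $D=\{\nu_\rho\otimes g_\rho\ge\lambda\}$. The density $\nu_\rho\otimes g_\rho$ is the convolution of the log-concave density $\nu\otimes g$ with a possibly singular Gaussian law, and $D$ is a convex HPD region for it. Theorem \ref{main} gives $(\nu\otimes g)(D)\ge(\nu_\rho\otimes g_\rho)(D)$. \qed

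\subsection{Proof of Proposition \ref{lasso}}

Since $\nu''=\tau^2\nu-2\tau\delta_0$, the heat equation gives $\partial_s(e^{-\tau^2s/2}P_s\nu)=-\tau e^{-\tau^2s/2}\gamma_s$. Therefore
\[
\nu=e^{-\tau^2\rho^2/2}P_{\rho^2}\nu+\tau\int_0^{\rho^2}e^{-\tau^2s/2}\gamma_s\,\dd s.
\]
Multiplying by $\ell/\int\ell\nu$ yields the exact decomposition $\pi=(1-\epsilon_\rho)\pi_\rho+\epsilon_\rho\omega_\rho$. Here $\epsilon_\rho\sim\tau\pi(0)\rho^2$, and $\omega_\rho$ is a probability density that converges weakly to $\delta_0$. It follows that
\[
\pi(C_\alpha^\rho)-(1-\alpha)=\epsilon_\rho\big(\omega_\rho(C_\alpha^\rho)-(1-\alpha)\big).
\]
Now $\pi_\rho\to\pi$ uniformly and in $L^1$, and $\pi$ is continuous and strictly log-concave. So the HPD thresholds converge, and the endpoints of $C_\alpha^\rho$ converge to those of $C_\alpha$. Hence $\omega_\rho(C_\alpha^\rho)$ tends to $1$ if $0$ is interior to $C_\alpha$, and to $0$ if $0\notin C_\alpha$. \qed

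\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Artin, E. (1957). \emph{Geometric Algebra}. Interscience.

Borell, C. (1975). Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 111--136.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Guille-Escuret, C. and Ndiaye, E. (2024). From conformal predictions to confidence regions. arXiv:2405.18601.

Hermans, J., Delaunoy, A., Rozet, F., Wehenkel, A., Begy, V. and Louppe, G. (2021). A trust crisis in simulation-based inference? Your posterior approximations can be unfaithful. arXiv:2110.06581.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. \emph{Theory Probab. Appl.} 1, 255--260.

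Kakutani, S. (1939). Some characterizations of Euclidean space. \emph{Japan. J. Math.} 16, 93--97.

Milman, E., Nakamura, S. and Tsuji, H. (2026). Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian Brunn--Minkowski inequality. arXiv:2610.13596.

Milman, V. D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.} 152, 314--335.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Rendell, L. J., Johansen, A. M., Lee, A. and Whiteley, N. (2021). Global consensus Monte Carlo. \emph{J. Comput. Graph. Statist.} 30, 249--259.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

Spingarn, J. E. (1993). An inequality for sections and projections of a convex set. \emph{Proc. Amer. Math. Soc.} 118, 1219--1224.

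Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. \emph{J. Amer. Statist. Assoc.} 82, 528--540.

Vono, M., Dobigeon, N. and Chainais, P. (2019). Asymptotically exact data augmentation: models, properties and algorithms. arXiv:1902.05754.

Vono, M., Paulin, D. and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. \emph{J. Mach. Learn. Res.} 23.
\par}

\end{document}
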